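# Quantization of the Mehrotra Predictor Step for $P_*(\kappa)$ Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Li, Zhang and Zhou bounded the predictor step of a Mehrotra-type algorithm for $P_*(\kappa)$ linear complementarity problems of order $n$ from below by a multiple of $((1+\kappa)n)^{-1/2}$. We ask which step sizes can persist along a weighted central path while the gap falls by an arbitrarily large factor, with $n$ fixed and $\kappa$ unrestricted. Only the numbers $1,\frac23,\frac12,\frac25,\dots$ can persist, and each of them does so in some order. On every weighted path of a $P_0$ problem, the step is within $\delta$ of one of these numbers, except on a set of gaps of logarithmic measure $O(n2^n(n+\log\frac1\delta))$. This bound involves neither $\kappa$ nor the data. For randomly perturbed weights, the step is close to $1$ outside a set whose expected measure is also bounded independently of $\kappa$ and the data.

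**Keywords** $P_*(\kappa)$ linear complementarity problems; Mehrotra-type algorithm; predictor step; weighted central path; $P_0$ matrix.

**MR(2020) Subject Classification** 90C33; 90C51

## 1. Introduction

A Mehrotra-type algorithm [2] is steered by the largest feasible step $\alpha_a\le1$ along the affine scaling direction $(\Delta x^a,\Delta s^a)$. Li, Zhang and Zhou [1] carried the cut strategy of Salahi and Terlaky [3] over to $P_*(\kappa)$ linear complementarity problems (LCPs). In their method $\alpha_a$ controls both the centering parameter and the weight of the corrector. It is cut at a level that depends on $\kappa$ and on the largest ratio $t$ of $\Delta x_i^a\Delta s_i^a$ to $x_is_i$. They prove $\alpha_a\ge\sqrt{\gamma/((4\kappa+1)n)}$ in the wide neighborhood, and they also consider the limit in which $\alpha_a\to1$ and $t\to0$. The range of gaps that precedes this limit can be arbitrarily long. Which values can $\alpha_a$ and $t$ keep over such a range?

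The limit itself is well understood. Ye and Anstreicher [5] and Monteiro and Wright [6] treated monotone LCPs with and without strict complementarity. Stoer and Wechs [7] proved that the paths of a solvable sufficient LCP are analytic in $\mu$ or in $\sqrt\mu$ at $\mu=0$. These results concern one fixed problem and sufficiently small gaps. For linear optimization there are global results as well. Vavasis and Ye [8] bounded the curved part of the central path in terms of a condition number. Allamigeon et al. [9] divided the path into at most exponentially many nearly straight pieces, and exponentially many can be needed [10]. For $P_*(\kappa)$ problems the known global estimates grow with $\kappa$. Recently Ma, Végh and Vladu [11] reduced this growth to $\sqrt{1+\kappa}$ in the iteration bound.

In this paper we prove a global law in which $\kappa$ does not appear. We call $\log\mu$ the *time* along a weighted path. The main results are the following.

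1) On every weighted path of a $P_0$ problem, the ratios $\Delta x_i^a/x_i$ are within any fixed tolerance of multiples of $\frac12$, except during a time $O(n^22^n)$. Hence $\alpha_a$ is close to $2/m$ for an integer $m\ge2$, and $t$ is close to $0$ or $\frac14$ (Theorem 3.2 and Corollary 3.3).

2) If the weights are randomly perturbed by a relative amount $h\le1$, the expected time during which $\alpha_a<1-\delta$ is at most $2^{O(n)}\log\frac2{h\delta}$, again for every $P_0$ problem (Theorem 3.6).

3) Every value $2/m$ persists arbitrarily long on central paths of $P$-matrix problems of order $O(\log m)$. The smallest such value in order $n$ is $\Theta(2^{-n})$. The exceptional time in 1) can be at least $2^{n-1}$ (Theorems 4.1 and 4.2).

To our knowledge, neither the list of values nor bounds of this kind have been given before. Several ingredients are borrowed. Degree bounds for the central curve of a linear program, and the reality of its intersections with certain hyperplanes, appear in [12, 13]. Using reality to restrict branching is Rellich's argument for Hermitian eigenvalues [14, Chapter II]. The comparison of logarithms of coordinates follows the tropical viewpoint of [10], and the random perturbation follows the idea of smoothed analysis [15].

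Throughout, $\|\cdot\|$ is the maximum norm or the matrix norm it induces, and dist refers to this norm. The vector of ones is $\mathbf 1$. Products, quotients, logarithms and exponentials of vectors are taken componentwise. We also write

$$\begin{aligned}&\mathcal I=\{1,\dots,n\},\quad X=\mathrm{diag}(x),\quad S=\mathrm{diag}(s),\quad \mu_g=x^{\rm T}s/n,\quad N=(n+1)2^{n-1},\\ &F(x)=x(Mx+q),\quad \mathcal F^0=\{(x,s)>0: s=Mx+q\},\\ &\mathcal N_\infty^-(\gamma)=\{(x,s)\in\mathcal F^0: xs\ge\gamma\mu_g\mathbf 1\},\quad 0<\gamma<1.\end{aligned}$$

## 2. Preliminaries

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the LCP asks for a solution of

$$s=Mx+q,\qquad x^{\rm T}s=0,\qquad x,s\ge0.\tag{1}$$

The matrix $M$ is a $P_0$ matrix if its principal minors are nonnegative, and a $P$-matrix if they are positive. It is a $P_*(\kappa)$ matrix if

$$y^{\rm T}My\ge-4\kappa\sum_{i\in\mathcal I}\max\{0,y_i(My)_i\}\quad\text{for all }y\in\mathbb R^n.$$

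Every $P$-matrix is a $P_*(\kappa)$ matrix for some $\kappa\ge0$, and every $P_*(\kappa)$ matrix is a $P_0$ matrix [4]. Except in Remark 3.2, we assume that $M$ is a $P_0$ matrix. Expansion in principal minors then gives $\det(M+D)>0$ for every positive diagonal $D$. In particular, $F'(x)=S+XM$ is nonsingular on $\mathcal F^0$.

**Lemma 2.1** *If $w>0$, then every solution $x\in\mathbb C^n$ of $F(x)=w$ is real, and at most one solution is positive.*

**Proof** Two solutions $x,y$ satisfy $M(x-y)=w/x-w/y$, that is,

$$\big(M+\mathrm{diag}(w/(xy))\big)(x-y)=0.$$

Thus $x=y$ whenever $xy$ is real and positive. This applies to two positive solutions, and also to $y=\bar x$. □

For $w>0$, the *weighted path* consists of the points of $\mathcal F^0$ with $xs=\mu w$. The choice $w=\mathbf 1$ gives the central path. We use the parameter $\lambda=\log\mu$. The path is defined on an open set of values of $\lambda$ and is analytic there. This set is all of $\mathbb R$ when $M$ is a $P_*(\kappa)$ matrix and $\mathcal F^0\ne\emptyset$ [4]. The *time* during which a property holds is the Lebesgue measure of the set of $\lambda$ at which the path exists and has that property.

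At $(x,s)\in\mathcal F^0$, the predictor direction solves

$$M\Delta x^a=\Delta s^a,\qquad s\Delta x^a+x\Delta s^a=-xs,\tag{2}$$

and $\alpha_a$ is the largest $\alpha\le1$ with $(x+\alpha\Delta x^a,s+\alpha\Delta s^a)\ge0$. We put $t=\max\{0,\max_i\Delta x_i^a\Delta s_i^a/(x_is_i)\}$, which agrees with [1, (8)] for $P_*(\kappa)$ matrices.

For every $p\in\mathbb R^n$, the system $M(xu)=sv$, $u+v=p$ has a unique solution $(u,v)$. Define the matrix $Q=Q(x,s)$ by $Qp=u-v$. It is the Jacobian of $\log(x/s)$ with respect to $\log(xs)$. With $k=Q\mathbf 1$ we have

$$\frac{\Delta x^a}{x}=-\frac{\mathbf 1+k}2,\qquad\frac{\Delta s^a}{s}=-\frac{\mathbf 1-k}2,$$

and therefore

$$\alpha_a=\min\Big\{1,\frac2{1+\|k\|}\Big\},\qquad t=\frac14\max\Big\{0,\,1-\min_ik_i^2\Big\}.\tag{3}$$

Both are $\frac12$-Lipschitz functions of $k$. Along a weighted path,

$$k=\frac{d}{d\lambda}\log\frac xs=2\frac d{d\lambda}\log x-\mathbf 1.\tag{4}$$

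**Definition 2.2** *A number $\alpha$ is sustainable in order $n$ if, for all $\delta>0$ and $T>0$, there are $\kappa\geq0$, a $P_*(\kappa)$ problem of order $n$, and a weighted path of that problem on which $|\alpha_a-\alpha|\le\delta$ during a time at least $T$.*

## 3. Analysis of the predictor step

We begin with a continuation lemma. It allows only some of the products $x_is_i$ to vary, because we shall apply it both to $k$ and to the columns of $Q$.

**Lemma 3.1** *Let $w>0$ and $\emptyset\ne J\subseteq\mathcal I$. For $\zeta\in\mathbb C$, let $w(\zeta)$ have the components $\zeta w_i$ for $i\in J$ and $w_i$ for $i\notin J$. There is a nonempty set $E\subset\mathbb R$ with $|E|\le N$ and the following property.*

*Let $\Lambda$ be a component of $\mathbb R\setminus E$, let $\lambda_0\in\Lambda$, and let $x^0>0$ satisfy $F(x^0)=w(\mathrm e^{\lambda_0})$. Then there is a holomorphic map $f$ on the strip $\Sigma=\{\lambda\in\mathbb C:\mathrm{Re}\,\lambda\in\Lambda\}$ such that*

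1) *$f$ is real on $\Lambda$, $f(\lambda_0)=\log x^0$, and $F(\exp f(\lambda))=w(\mathrm e^\lambda)$ on $\Sigma$;*

2) *$\|f'(\lambda)\|\le\pi2^n/r$ whenever $\lambda\in\Sigma$, $0<r\le1$ and $\mathrm{dist}(\mathrm{Re}\,\lambda,E)\ge r$.*

**Proof** See the Appendix. □

The next theorem is our main result.

**Theorem 3.2** *Let $M$ be a $P_0$ matrix and let $w>0$. There is a nonempty set $E\subset\mathbb R$ with $|E|\le N$ such that the following holds. If the weighted path exists at some point of a component $\Lambda$ of $\mathbb R\setminus E$, then it exists on all of $\Lambda$, and there is $k^*\in\mathbb Z^n$ with $\|k^*\|\le2\pi2^n+1$ and*

$$\|k(\lambda)-k^*\|\le33\cdot2^n\,\mathrm e^{-d/2}\quad\text{whenever }\lambda\in\Lambda\text{ and }d=\mathrm{dist}(\lambda,E)\ge3.\tag{5}$$

**Proof** Apply Lemma 3.1 with $J=\mathcal I$ and put $x(\lambda)=\exp f(\lambda)$. On $\Lambda$ this is the weighted path.

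For $\lambda\in\Lambda$, both $x(\lambda)$ and $x(\lambda+2\pi\mathrm i)$ solve $F(x)=\mathrm e^\lambda w$. By Lemma 2.1 both are real. The reflection principle gives, throughout $\Sigma$,

$$x(\bar\lambda)=\overline{x(\lambda)},\qquad x(\bar\lambda+2\pi\mathrm i)=\overline{x(\lambda+2\pi\mathrm i)}=x(\bar\lambda-2\pi\mathrm i).$$

Hence $x$ has the period $4\pi\mathrm i$, and so does $f'=x'/x$. Thus $f'$ is a holomorphic function of $\mathrm e^{\lambda/2}$ on an annulus and has a Laurent expansion

$$f'(\lambda)=\sum_{l\in\mathbb Z}c_l\,\mathrm e^{l\lambda/2},\qquad c_0=\frac{f(\lambda+4\pi\mathrm i)-f(\lambda)}{4\pi\mathrm i}.$$

The numerator lies in $2\pi\mathrm i\,\mathbb Z^n$, because $\exp f$ is periodic. Therefore $k^*=2c_0-\mathbf 1$ is an integer vector.

If no point of $\Lambda$ has $d\ge3$, then (5) is vacuous and we take $k^*=0$ instead. Otherwise let $\lambda$ be such a point. On the two vertical lines through $\lambda\pm(d-1)$, Lemma 3.1 gives $\|f'\|\le\pi2^n$. By Cauchy's estimates,

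$$\|c_l\|\,\mathrm e^{l\lambda/2}\le\pi2^n\,\mathrm e^{-|l|(d-1)/2},\qquad l\in\mathbb Z.$$

The case $l=0$ bounds $\|k^*\|$. By (4), the other terms give

$$\|k(\lambda)-k^*\|\le4\pi2^n\,\frac{\mathrm e^{-(d-1)/2}}{1-\mathrm e^{-1}}\le33\cdot2^n\,\mathrm e^{-d/2}.\qquad\square$$

**Corollary 3.3** *Let $0<\delta\le1$. On every weighted path of a $P_0$ problem, the following statements hold except during a time at most*

$$(n+1)2^{n+1}\log\frac{33\cdot2^n}{\delta}.$$

1) $\mathrm{dist}(k,\mathbb Z^n)\le\delta$;

2) *$|\alpha_a-\frac2m|\le\frac\delta2$ for some integer $m$ with $2\le m\le2^{n+3}$;*

3) *$t\le\frac\delta2$ or $t\ge\frac14-\frac\delta2$.*

**Proof** Exclude the values of $\lambda$ at distance less than $2\log(33\cdot2^n/\delta)$ from $E$. Their measure is at most the stated number. Elsewhere (5) gives $\|k-k^*\|\le\delta$. Now use (3) with $m=\max\{2,1+\|k^*\|\}\le2\pi2^n+2\le2^{n+3}$. □

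**Remark 3.1** Both alternatives in 3) occur. For $n=1$, $M=1$ and $q=0$ we have $t=\frac14$ at every interior point, while $q=1$ gives $t\to0$ as $\mu\to0$. Thus the estimate $t=O(\mu_g)$ in [1, Lemma 3.7] needs the strict complementarity that is assumed in the appendix of that paper.

**Remark 3.2** Nonsingularity of (2) along the path cannot replace the $P_0$ property. Consider

$$s_1=x_2-x_1,\quad s_2=x_1-x_3,\quad s_3=x_2-x_1+x_4,\quad s_4=1.$$

With $\theta=\mu^{1/3}$, the point $x=(\theta,\theta+\theta^2,\theta/(1+\theta),\theta^3)$ is central. Eliminating $x_4,x_2,x_3$ from the fourth, first and third equations of $xs=\mu\mathbf 1$ leaves $(x_1^3-\mu)/(1+x_1)=0$. The pivots are nonzero and the root is simple, so (2) is nonsingular. Nevertheless $k\to(-\frac13,-\frac13,-\frac13,1)$ and $t\to\frac29$ as $\mu\to0$.

We next show that the values $2/m<1$ disappear under a random change of the weights. The set $E$ above depends on $w$, so we first construct an exceptional set that does not.

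**Lemma 3.4** *There is a nonempty set $E^\#\subset\mathbb R$, depending only on $M$ and $q$, with $|E^\#|\le18^{2n+1}$ and the following property. If $(x,s)\in\mathcal F^0$, $\lambda\in\mathbb R$ and $L>0$ satisfy*

$$\|\log(xs)-\lambda\mathbf 1\|\le L,\qquad\mathrm{dist}(\lambda,E^\#)\ge6nL,$$

*then*

$$\mathrm{dist}(k,\{-1,0,1\}^n)\le4(n+1)(1+\|Q\|)\,\mathrm e^{-L}.$$

**Proof** a) *The exceptional set.* Index the columns of $A=(q,M,-I)$ by $V=\{0,1,\dots,2n\}$. For a column basis $B\subset V$ put $T=A_B^{-1}A$, with rows indexed by $B$. A *link* is a pair $(b,j)$ with $b\in B$, $j\notin B$ and $T_{bj}\ne0$. Its weight is $\log|T_{bj}|$. The degree vector of a multiset of links counts how often each element of $V$ occurs in it.

If $\nu\in\{0,1,2\}^V$ is such a degree vector, let $\tau_B(\nu)$ be the largest total weight of a multiset with degree vector $\nu$. In particular, $\tau_B(0)=0$. Let $E^\#$ consist of all differences $\tau_B(\nu)-\tau_B(\nu')$. There are at most $2^{2n+1}9^{2n+1}$ of them.

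b) *Tight links.* Put $z=(1,x,s)$ and $y=\log z$, so that $Az=0$ and $y_0=0$. Choose $B$ to maximize $|\det A_B|\prod_{b\in B}z_b$. By Cramer's rule, every link satisfies $y_b-y_j\ge\log|T_{bj}|$. Call a link *tight* if $y_b-y_j\le\log|T_{bj}|+L$.

The sum $Y(H)=\sum_{(b,j)\in H}(y_b-y_j)$ depends only on the degree vector $\nu$ of the multiset $H$. Hence, if $H$ consists of tight links and $\nu\in\{0,1,2\}^V$, then

$$\tau_B(\nu)\le Y(H)\le\tau_B(\nu)+|H|L.\tag{6}$$

Form a graph on $V\times\{0,1\}$, viewed as two layers. For $\sigma=0,1$, join $(b,\sigma)$ to $(j,\sigma)$ whenever $(b,j)$ is tight, and join $(i,\sigma)$ to $(n+i,1-\sigma)$ for every $i\in\mathcal I$.

c) *The vertices $(0,0)$ and $(0,1)$ are not connected.* Suppose that a simple path joins them. It has at most $4n+1$ edges, and the increments of the function $(j,\sigma)\mapsto(-1)^\sigma y_j$ along it sum to zero.

An edge inside a layer contributes $\pm(y_b-y_j)$. According to the sign, put its link into $H_+$ or $H_-$. Two consecutive edges of this kind have opposite signs, since links join $B$ to its complement. Each element of $V$ has two copies in the graph, so the degree vectors $\nu_\pm$ of $H_\pm$ have entries at most $2$.

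The edges between the layers contribute terms $\mp\log(x_is_i)$ with alternating signs, the first and the last sign being negative. Each $\log(x_is_i)$ is within $L$ of $\lambda$. Together with (6), this gives

$$|\lambda-(\tau_B(\nu_+)-\tau_B(\nu_-))|\le(4n+1)L<6nL,$$

contrary to the hypothesis.

d) *The estimate.* Let $\mathcal C$ be the component of $(0,0)$. Exchanging the layers maps $\mathcal C$ to the component of $(0,1)$. By c), each $j\in V$ therefore has at most one copy in $\mathcal C$. Put $a_j=\sigma$ if $(j,\sigma)\in\mathcal C$, and $a_j=\frac12$ if $j$ has no copy in $\mathcal C$. Then

$$a_0=0,\qquad a_i+a_{n+i}=1\ \ (i\in\mathcal I),\qquad a_b=a_j\ \text{ for every tight link }(b,j).$$

Put $\eta_j=0$ for $j\notin B$. For $b\in B$ put

$$\eta_b=\frac{(T(az))_b}{z_b}=\sum_{j\notin B}(a_j-a_b)\frac{T_{bj}z_j}{z_b},$$

where the second equality uses $Tz=0$. Only links that are not tight contribute, so $\|\eta\|\le(n+1)\mathrm e^{-L}$.

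The vector $g=a-\eta+\eta_0\mathbf 1$ satisfies $A(gz)=0$, $g_0=0$ and $\|g-a\|\le2\|\eta\|$. Writing $g=(0,u,v)$, we get $M(xu)=sv$, and hence $u-v=Q(u+v)$. Let $k_i^*=a_i-a_{n+i}\in\{-1,0,1\}$. Then

$$\|k-k^*\|\le\|Q(\mathbf 1-u-v)\|+\|u-v-k^*\|\le4\|\eta\|(\|Q\|+1).\qquad\square$$

The norm of $Q$ is usually estimated in terms of $\kappa$. At a random point it can be estimated without $\kappa$.

**Lemma 3.5** *Let $\lambda\in\mathbb R$, $h>0$ and $0<r\le1$, and let $\xi$ be uniformly distributed on $[-h,h]^n$. The probability that $\mathcal F^0$ contains a point with $xs=\exp(\lambda\mathbf 1+\xi)$ and $1+\|Q\|>8n2^n/r$ is at most $nNr/h$.*

**Proof** Fix $j$ and all $\xi_i$ with $i\ne j$. Apply Lemma 3.1 with $J=\{j\}$, $w_j=1$ and $w_i=\mathrm e^{\lambda+\xi_i}$ for $i\ne j$. The number $\lambda+\xi_j$ is at distance less than $r$ from the resulting set $E$ with probability at most $Nr/h$.

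Otherwise, if the point exists, column $j$ of $Q$ equals $2f'(\lambda+\xi_j)$ minus the $j$-th unit vector. Its entries are then at most $1+2\pi2^n/r$ in absolute value. By Fubini's theorem and a union bound over $j$, outside an event of probability at most $nNr/h$ we have

$$1+\|Q\|\le1+n+2\pi n2^n/r\le8n2^n/r.\qquad\square$$

**Theorem 3.6** *Let $M$ be a $P_0$ matrix, let $h,\delta\in(0,1]$, and let $w=\exp\xi$ with $\xi$ uniformly distributed on $[-h,h]^n$. On the weighted path, the expected time during which $\mathrm{dist}(k,\{-1,0,1\}^n)>\delta$ is at most*

$$12n\cdot18^{2n+1}(1+\log G),\qquad\text{where }G=\frac{16n^2(n+1)^24^n}{h\delta}.$$

*The same bound holds for the expected time during which $\alpha_a<1-\frac\delta2$.*

**Proof** Fix $\lambda$ and put

$$L=\frac{\mathrm{dist}(\lambda,E^\#)}{6n},\qquad r=\frac{32n(n+1)2^n\,\mathrm e^{-L}}{\delta}.$$

Then $nNr/h=G\mathrm e^{-L}$. If this number is less than $1$, then $r\le1$ and $L>\log G>h$, so Lemmas 3.4 and 3.5 both apply. When $1+\|Q\|\le8n2^n/r$, Lemma 3.4 gives $\mathrm{dist}(k,\{-1,0,1\}^n)\le\delta$.

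In all cases, therefore, the probability that the path exists at $\lambda$ and violates this inequality is at most $\min\{1,G\mathrm e^{-L}\}$. Since $E^\#$ does not depend on $\xi$, Fubini's theorem bounds the expected time by

$$|E^\#|\int_{\mathbb R}\min\{1,G\mathrm e^{-|\lambda|/(6n)}\}\,d\lambda=12n\,|E^\#|\,(1+\log G).$$

The last assertion follows from (3). □

For a given $\kappa$, Lemma 3.4 also applies to iterates whose weights change arbitrarily within the neighborhood used in [1].

**Corollary 3.7** *Let $M$ be a $P_*(\kappa)$ matrix and $0<\delta\le1$. Put $K=(1+4\kappa)n/\gamma$ and $L=\log(16K^{3/2}/\delta)$. Every point of $\mathcal N_\infty^-(\gamma)$ with $\mathrm{dist}(\log\mu_g,E^\#)\ge6nL$ has $\alpha_a\ge1-\frac\delta2$.*

*Consequently, if a sequence in $\mathcal N_\infty^-(\gamma)$ multiplies the gap by at most $1-\rho$ in each step, where $0<\rho<1$, then at most $18^{2n+1}(1+12nL/\rho)$ of its terms have $\alpha_a<1-\frac\delta2$.*

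**Proof** Let $M(xu)=sv$ and $u+v=p$. Since $4u_iv_i\le p_i^2$, the $P_*(\kappa)$ inequality gives

$$\sum_ix_is_i(u_i-v_i)^2=\sum_ix_is_ip_i^2-4\sum_ix_is_iu_iv_i\le(1+4\kappa)\sum_ix_is_ip_i^2.$$

Thus $\|Q\|\le\sqrt K$, and $4(n+1)(1+\|Q\|)\le16K^{3/2}$. Moreover $|\log(x_is_i/\mu_g)|\le\log K\le L$. Lemma 3.4 and (3) give the first assertion. The second follows because successive values of $\log\mu_g$ decrease by at least $\rho$. □

## 4. Examples and sharpness

Our examples start from a lower triangular matrix $M$ with nonnegative diagonal, which is a $P_0$ matrix. For $\varepsilon>0$, the matrix $M+\varepsilon I$ is a $P$-matrix, and hence a $P_*(\kappa)$ matrix for some $\kappa$. We keep $q$ fixed and use the following consequence of the implicit function theorem and Lemma 2.1.

> (P) On any compact set of pairs $(\lambda,w)$ at which the paths of $(M,q)$ exist, the vector $k$ of $(M+\varepsilon I,q)$ converges uniformly to that of $(M,q)$ as $\varepsilon\to0$.

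As a first example, take

$$s_1=x_1,\quad s_2=1,\quad s_3=x_1+x_2,\quad s_4=1-x_3,\quad s_5=x_4-x_2.$$

With $\theta=\sqrt\mu$, its central path is $x=(\theta,\ \theta^2,\ \theta/(1+\theta),\ \theta^2+\theta^3,\ 1/\theta)$. Here $\|k\|=2$, so $\alpha_a=\frac23$ for every $\mu>0$. The next theorem extends this example.

**Theorem 4.1** 1) *A number is sustainable in some order if and only if it equals $2/m$ for an integer $m\ge2$. The number $2/m$ is sustainable on central paths in order $n_m=2+3\lfloor\log_2(m-1)\rfloor$.*

2) *For $n\ge4$, the smallest number sustainable in order $n$ lies between $2^{-n-2}$ and $2^{-n+4}$.*

3) *For every $m\ge3$ and $\delta>0$ there is $c>0$ with the following property. For all sufficiently large $\kappa$, some $P_*(\kappa)$ problem of order $n_m$ has $|\alpha_a-\frac2m|\le\delta$ on its central path during a time at least $c\log\kappa$.*

**Proof** By Corollary 3.3, a number sustainable in order $n$ belongs to the finite set $\{2/m:2\le m\le2^{n+3}\}$. This proves the necessity in 1) and the lower bound in 2).

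1) We build a problem row by row and follow its central path, with $\theta=\sqrt\mu$. Call a function $y(\theta)$ *available* if $\theta y(\theta)$ is an affine function of the coordinates $x_i$ constructed so far. Linear combinations of available functions are available.

If $y$ is available and positive, we can append a row with zero diagonal entry for which $s_i=\theta y$. Then $x_i=\theta/y$, so $1/y$ becomes available. By (4), this row has $k_i=-\theta y'/y$.

Start with $s_1=x_1$ and $s_2=1$. Then $x_1=\theta$, $x_2=\theta^2$ and $(k_1,k_2)=(0,1)$, and the functions $1,\theta,\theta^{-1}$ are available. Suppose that $\theta^j$ and $\theta^{-j}$ are available for some $j\ge1$, and let $b\in\{0,1\}$. Following Hua's identity, append three rows for the positive functions

$$y_1=\theta^j+\theta^{-b},\qquad y_2=\theta^{-j}-\frac1{y_1}=\frac1{\theta^j+\theta^{2j+b}},\qquad y_3=\frac1{y_2}-\theta^j=\theta^{2j+b}.$$

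All three rows have $|k_i|\le2j+b$, with equality in the last one. The functions $\theta^{\pm(2j+b)}$ are now available.

Reading the binary digits of $m-1$, we reach the exponent $m-1$ with $n_m$ rows. Then $\|k\|=m-1$ and $\alpha_a=2/m$ on the whole central path. By (P), the number $2/m$ is sustainable.

2) Keep the first two rows and use Heron's iteration for the square root of $1$. Put $\phi_3=1+\theta$ and $\phi_{j+1}=\frac12(\phi_j+1/\phi_j)$. Since

$$\phi_{j+1}-1=\frac{(\phi_j-1)^2}{2\phi_j},$$

the rational function $\phi_j-1$ is positive for $\theta>0$ and vanishes to order $2^{j-3}$ at $\theta=0$. Append rows for $\phi_3,\dots,\phi_{n-1}$, and finally for $\phi_n-1$. As $\mu\to0$, we get $k\to(0,1,0,\dots,0,-2^{n-3})$. By (P), the number $2/(2^{n-3}+1)<2^{-n+4}$ is sustainable in order $n$.

3) Let $(M,q)$ be the problem constructed in 1). For $R\ge1$, let $\psi(R)$ be the infimum of all $\kappa\ge0$ for which some $\varepsilon>0$ has two properties: $M+\varepsilon I$ is a $P_*(\kappa)$ matrix, and its central path has $|\alpha_a-\frac2m|\le\delta$ for $1/R\le\mu\le1$.

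By (P), $\psi$ is finite. By the Tarski–Seidenberg theorem, it is semialgebraic. A semialgebraic function of one variable grows at most polynomially [16, Section 2.6], so there is $l\geq1$ with $\psi(R)<R^l$ for all large $R$. Take $R=\kappa^{1/l}$ and $c=1/l$. □

For fixed $n$ and $\delta$, Corollary 3.7 bounds the time during which $\alpha_a<1-\delta$ on the central path by $O(\log(2+\kappa))$. Part 3) shows that this growth is attained already in order $5$. Thus the random perturbation in Theorem 3.6 cannot be omitted.

The last theorem shows that the exponential dependence on $n$ is necessary in both Corollary 3.3 and Theorem 3.6.

**Theorem 4.2** *For every $n\ge2$ there is a $P$-matrix problem of order $n$ with the following property. On every weighted path with $\|\log w\|\le1$, the inequalities*

$$\tfrac14\le\min_i|k_i|\le\tfrac34,\qquad\tfrac7{64}\le t\le\tfrac{15}{64}$$

*hold during a time at least $2^{n-1}$.*

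**Proof** Let $R_j=8^{n-j}$. Define a strictly lower triangular problem by

$$s_1=1,\qquad s_{j+1}=\mathrm e^{-R_j/2}(x_j+s_j),\quad1\le j<n.$$

Its weighted paths exist for all $\lambda$. Put $\ell_j=\frac12\log(s_j/x_j)$. Then $\ell_1=-\frac12(\lambda+\log w_1)$ and

$$\ell_{j+1}=\log(2\cosh\ell_j)-\tfrac12R_j+\beta_j,\qquad\beta_j=\tfrac12\log(w_j/w_{j+1})\in[-1,1].\tag{7}$$

Since $k_j=-2\,d\ell_j/d\lambda$, we have $k_1=1$ and $k_{j+1}=k_j\tanh\ell_j$. In particular, $\|k\|=1$ and $\min_i|k_i|=|k_n|$.

We claim that for each $j\le n-1$ there are $2^{j-1}$ disjoint compact intervals, each mapped bijectively by $\ell_j$ onto $[-R_j,R_j]$, on which $|\ell_i|\ge R_i/4$ for all $i<j$. This is clear for $j=1$.

Suppose that it holds for some $j\le n-2$, so that $R_j\ge64$. As $|\ell_j|$ increases from $0$ to $R_j$, the right side of (7) increases strictly from below $2-R_j/2$ to above $R_j/2-1$. It therefore covers $[-R_{j+1},R_{j+1}]$. Moreover, $|\ell_{j+1}|\le R_j/8$ implies $|\ell_j|\ge3R_j/8-2\ge R_j/4$. Thus each interval for $j$ contains two disjoint intervals for $j+1$, which proves the claim.

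On the $2^{n-2}$ intervals for $j=n-1$ we have

$$1\ge|k_{n-1}|\ge\prod_{l\ge1}\tanh(2\cdot8^l)>0.99.$$

Each of them contains two subintervals on which $|\ell_{n-1}|$ runs through $[0.3,0.8]$. These have length at least $1$, since $|d\ell_{n-1}/d\lambda|\le\frac12$. On them $0.28<|k_n|<0.67$.

All these intervals lie in the range $|\lambda|\le2R_1+1$. By (P), one sufficiently small $\varepsilon$ works for all the weights considered. The bounds for $t$ follow from (3). □

## 5. Conclusion

The predictor step sizes that can persist along weighted paths of $P_*(\kappa)$ problems are exactly the numbers $2/m$ with integer $m\ge2$, and the parameter $t$ of the cut strategy can persist only near $0$ and $\frac14$. For a fixed tolerance below $\frac14$, the largest time that $k$ can spend away from the integer vectors lies between $2^{n-1}$ and $O(n^22^n)$. The upper bound holds for all $P_0$ problems. Short predictor steps can last for a time proportional to $\log\kappa$ on the central path, whereas their expected duration on a randomly weighted path is bounded independently of $\kappa$.

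These results describe the predictor and do not give a new iteration bound. The statements that are free of $\kappa$ concern paths with fixed weights. For iterates with changing weights we have proved only Corollary 3.7, which depends on $\kappa$.

## 6. Appendix

The proof of Lemma 3.1 uses two classical results.

*Bézout's inequality* [17]. Define the degree of a complex affine variety as the sum of the degrees of its irreducible components. Then $\deg(V_1\cap V_2)\le\deg V_1\cdot\deg V_2$.

*Landau's theorem, with the constant of Ahlfors* [18]. If $g$ is holomorphic on an open disc with center $\lambda$ and radius $r$, then its image contains an open disc of any radius less than $\frac12r|g'(\lambda)|$.

**Proof of Lemma 3.1** The points $w(\zeta)$ form a complex line in $\mathbb C^n$. Its preimage $W$ under $F$ is defined by $n-1$ equations of degree at most $2$, and $\zeta$ is a polynomial function on $W$. Let

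$$W^\circ=\{x\in W:\det F'(x)\ne0\}.$$

If $W^\circ$ is empty, no point $x^0$ exists and we take $E=\{0\}$. Otherwise, by the inverse function theorem, $W^\circ$ is a smooth complex curve on which $\zeta$ is a local coordinate.

Let $C$ be the union of the irreducible components of $W$ that meet $W^\circ$. These are curves, and $\deg C\le2^{n-1}$ by Bézout's inequality. The polynomial $\det F'$ has degree at most $n$ and does not vanish identically on any of them. Hence $C\setminus W^\circ$ has at most $n2^{n-1}$ points.

Let $\widetilde C$ be the normalization of the projective closure of $C$. It is a finite disjoint union of compact Riemann surfaces and contains $W^\circ$. The function $\zeta$ extends to a meromorphic function on it. Each point of $\widetilde C\setminus W^\circ$ lies over $C\setminus W^\circ$ or at infinity, and at most $\deg C$ points lie at infinity. Therefore $\zeta$ takes at most $N$ values on $\widetilde C\setminus W^\circ$.

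Let $\Omega$ consist of those values that are finite and nonzero, and put

$$E=\{\log|\omega|:\omega\in\Omega\}.$$

If this set is empty, take $E=\{0\}$.

1) Over $\mathbb C\setminus(\Omega\cup\{0\})$, the map $\zeta$ is proper and locally biholomorphic, and its fibers lie in $W^\circ$. Hence it is a covering map there. The strip $\Sigma$ is simply connected, and $\mathrm e^\lambda\notin\Omega\cup\{0\}$ on it. Also $x^0\in W^\circ$, because $F'$ is nonsingular on $\mathcal F^0$. Thus $\lambda\mapsto\mathrm e^\lambda$ lifts to a holomorphic map $x:\Sigma\to W^\circ$ with $x(\lambda_0)=x^0$.

No component of $x(\lambda)$ vanishes, since no component of $w(\mathrm e^\lambda)$ does. So $x=\exp f$ for a holomorphic $f$ with $f(\lambda_0)=\log x^0$. By Lemma 2.1, $x$ is real on $\Lambda$, and by continuity it is positive there. Hence $f$ is real on $\Lambda$.

2) The connected set $x(\Sigma)$ lies in one irreducible component $C'$ of $C$. Fix $i$. If the coordinate $x_i$ is constant on $C'$, then $f_i'=0$. Otherwise Bézout's inequality shows that it takes each value at no more than $p=2^{n-1}$ points of $C'$.

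Let $D\subset\Sigma$ be the open disc with center $\lambda$ and radius $r\le1$. The exponential function is injective on $D$, and therefore so is the map $x$. Suppose that $f_i(D)$ contains an open disc of radius greater than $\pi p$. Then it contains $p+1$ points of the form $c+2\pi\mathrm il$, $l=0,\dots,p$. The coordinate $x_i$ then takes the value $\mathrm e^c$ at $p+1$ distinct points of $C'$, which is impossible.

Landau's theorem now gives $\frac12r|f_i'(\lambda)|\le\pi p$, that is, $|f_i'(\lambda)|\le\pi2^n/r$. □
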